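# Multi-Pass and Random-Order Streaming Algorithms for *k*-Center Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $k$-center clustering with $z$ outliers in an arbitrary metric space, McCutchen and Khuller gave a one-pass $(4+\epsilon)$-approximation using $O(\epsilon^{-1}kz)$ memory and asked whether more passes could save memory. We give randomized $(2+\epsilon)$-approximations that use at most $k$ centers and drop at most $z$ points. Let $\mu=\min(k,z)$. With $O(p)$ passes, memory $\tilde O(\epsilon^{-1}(k+z)\mu^{1/p})$ suffices, so logarithmically many passes give memory nearly linear in $k+z$. This algorithm ends with an exhaustive search over $\tilde O(z)$ points; a polynomial-time version uses $\mu^{1/3}$ times as much memory. If the points arrive in random order, and their number and a polynomial range for the optimal radius are known, then one pass, polynomial time and $\tilde O(\epsilon^{-1}(k+z)\sqrt\mu)$ memory suffice.

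**Keywords:** clustering, k-center, streaming, outliers, multiple passes, random order.

## 1 Introduction

In $k$-center clustering with outliers, we must cover all but $z$ of $n$ points in a metric space by $k$ balls of the smallest possible radius $r^*$. Charikar, Khuller, Mount and Narasimhan [8] introduced the problem and gave an offline 3-approximation. The factor becomes 4 if the optimum may place its centers anywhere in the space, as we allow here. Chakrabarty, Goyal and Krishnaswamy [6] and Harris et al. [11] reached factor 2 by rounding a linear program over the whole input.

A streaming algorithm cannot hold the whole input. Charikar, O'Callaghan and Panigrahy [9] cluster a random sample, at the price of extra outliers. McCutchen and Khuller [13] meet the bound $z$ exactly in one pass, with factor $4+\epsilon$ and $O(\epsilon^{-1}kz)$ memory. Their factor is $3+\epsilon$ given a center-finding oracle, and Kale [12] later simplified their analysis. Memory linear in $k+z$ is known for spaces of bounded doubling dimension [5,4], with constants exponential in the dimension. In general metrics, a weighted summary of $k+z$ points gives a constant factor, but a larger one.

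We obtain factor $2+\epsilon$ in every metric space, with no extra centers or outliers, while replacing the product $kz$ by nearly the sum $k+z$. This answers the question about multiple passes that closes [13]. Put $\mu=\min(k,z)$, so that $kz=\Theta((k+z)\mu)$. Memory counts points and numbers, and $\tilde O$ hides powers of $\log n$. The table omits the factor $\epsilon^{-1}$.

| | Factor | Passes | Memory | Time |
|---|---|---|---|---|
| [13] | $4+\epsilon$ | 1 | $O((k+z)\mu)$ | polynomial |
| Theorem 4.1(a) | $2+\epsilon$ | $O(p)$ | $\tilde O((k+z)\mu^{1/p})$ | polynomial times $2^{\tilde O(z)}$ |
| Theorem 4.1(b) | $2+\epsilon$ | $O(p)$ | $\tilde O((k+z)\mu^{1/3+1/p})$ | polynomial |
| Theorem 4.2 | $2+\epsilon$ | 1, random order | $\tilde O((k+z)\mu^{1/2})$ | polynomial |

The last row assumes that $n$ and a polynomial range for $r^*$ are known. Unlike the algorithm of [13], ours are randomized, and they make no claim about a single pass in worst-case order.

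Our basic tool is the Pivot process of Ailon, Charikar and Newman [2], simulated in few passes by the method of Ahn et al. [1]. As in the rounding of [6,11], we keep the largest clusters. Ding, Yu and Wang [10] also choose centers at random, but allow extra outliers. One of our subroutines is modeled on sparse-dense decompositions [3].

The difficulty lies in meeting the bound $z$ exactly. Averaging shows that one run of the process does so with probability at least $1/(z+1)$, but $z$ parallel runs would again cost $kz$ memory. Our main work is to raise the success probability to an inverse power of $\log n$.

## 2 Clustering by Random Pivots

Assume that $k,z\ge1$, $k+z<n$, $\epsilon\le1$, and $n$ exceeds a suitable constant. Let $L=\lceil\ln n\rceil$ and let $c$ be a large constant. "With high probability" (w.h.p.) means with failure probability $n^{-a}$ for any desired constant $a$.

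Fix a guess $r$. Two points are *adjacent* if their distance is at most $2r$; every point is adjacent to itself. If $r\ge r^*$, the input splits into $k$ possibly empty cliques of *inliers* and at most $z$ *outliers*. We fix this partition for the analysis, and "clique" always refers to one of its parts.

An *instance* $(V,\kappa)$, where $\kappa\le k$, is a set $V$ consisting of $\kappa$ cliques and at most $z$ outliers. A set of centers *misses* the points adjacent to none of them. A *solution* is a set of at most $\kappa$ centers that misses at most $z$ points. To *commit* a center is to put it in the output, delete its neighbors and decrease $\kappa$. Committing an inlier deletes its entire clique, so it leaves an instance.

In the *pivot process*, every point has an independent exponential clock of rate 1 and is initially *live*. When the clock of a live point rings, that point becomes a *pivot* and *captures* its live neighbors, which form its *cell* and cease to be live. Each clique contains at most one pivot, so there are at most $k+z$ pivots. We speak of inlier and outlier cells according to the pivot.

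We need two standard facts. The first is the sparsity property used in [1].

**Lemma 2.1.** *Suppose the clocks of a set $S$ run throughout an interval of length $t$. W.h.p., at its end every live point has at most $cL/t$ live neighbors in $S$.*

*Proof.* A point violating this survived a capture rate above $cL/t$ for time $t$, which has probability at most $e^{-cL}$. □

**Lemma 2.2.** *Let a counter $N$ start at zero and rise by at most $\Delta$ at each pivot. Let $A$ be its compensator, the time integral of its expected rate of increase. Then $N-A$ is a martingale, and for fixed $0<\delta\le1$ the final values satisfy $|N-A|\le\delta A+O(\Delta L/\delta)$ w.h.p.*

*Proof.* The first claim is the defining property of $A$. For $0\le x\le\Delta$, convexity gives $e^{\pm\delta x/\Delta}-1\le(\pm\delta+\delta^2)x/\Delta$. Hence $\exp\big((\pm\delta(N-A)-\delta^2A)/\Delta\big)$ is a supermartingale. Apply Markov's inequality. □

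Let $X$ count the outliers captured by inlier pivots, and let $Y$ count the inliers captured by outlier pivots. We call the latter captures *thefts*. Each live inlier–outlier edge contributes rate 1 to both counters, so they have the same compensator. The inlier cells leave out at most $z-X+Y$ points, and the $\kappa$ largest cells do at least as well. Since $X-Y$ is an integer of mean zero and is at most $z$, it is nonnegative with probability at least $1/(z+1)$. Thus $O(zL)$ runs solve, w.h.p., any instance that fits in memory.

## 3 Clustering with Outliers

In this section we solve an instance $(V_0,\kappa_0)$ using mostly samples and counts. The algorithm commits points of high degree at decreasing scales, which is safe until outliers of that degree become numerous. At that scale, either the cliques are almost isolated and can be recognized, or we can gain a small advantage over the optimum. The advantage suffices if thefts are few. If they are many, we undo a fraction of them.

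A sample *at rate* $\pi$ contains each point independently with probability $\pi$. All samples and runs are independent. Each candidate output comes with an upper bound on the number of points it misses, and is accepted only if that bound is at most $z$.

**Algorithm 3.1 (Clustering with outliers).** The parameters are $D_{\min}\in[L^7,n]$ and a number $R$ of trials. Let $D_j=0.999^jn$, and let $J$ be the last index with $D_J\ge D_{\min}$. At stage 0, all points are *low*.

1. For $j=1,\dots,J$, estimate the degrees in $V_{j-1}$ from a sample at rate $cL/D_j$. Call a point *high* at stage $j$ if its estimate is at least $0.9995D_j$, and *low* otherwise. Run the pivot process for time $cL^3/D_j$ with only the high points' clocks running, and commit the pivots. This leaves $(V_j,\kappa_j)$. Stop this loop if $\kappa_j<0$.
2. At every stage $j\ge0$, perform $R$ trials, each with three separate parts.
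   - (a) Run the pivot process on $V_j$ and propose the pivots of the $\kappa_j$ largest cells. Optionally, also apply Algorithm 3.3.
   - (b) Sample the high points at rate $1/D_j$. For this part only, commit a maximal pairwise nonadjacent subset of the sample. Treat what remains as in (a).
   - (c) Apply Algorithm 3.2 with $D=D_j$.
3. Store $V_J$ and solve it as in Section 2. □

**Algorithm 3.2 (Recognizing isolated cliques).** Take three samples at rate $cL/D$.

1. Use the first to estimate the number of common neighbors of $u$ and $v$, for low $u$ and arbitrary $v$. From the second, choose a maximal set $C$ of low points whose pairwise estimates are below $D/2$, and order it.
2. Call $v$ *close* to $u\in C$ if they are adjacent and their estimate is at least $0.85D$. Put each point in the cell of the first center to which it is close, if any.
3. Estimate the cell sizes from the third sample, and discard the centers with estimate below $0.8D$. Recompute the cells, count them exactly, and propose the $\kappa$ largest.
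4. If some point $v$ is close to two remaining centers, replace their cells by one cell centered at $v$, credited with their total size minus $0.32D$. Again propose the $\kappa$ largest cells. □

When low points have degree at most $D$, all these estimates are within $0.01D$ w.h.p. The recomputed cells then have between $0.79D$ and $D$ points. The credit in step 4 is valid because $v$ misses at most $0.16D$ neighbors of each of the two centers.

**Algorithm 3.3 (Searching the lightest cells).** Let $\Lambda=64cL$. A point in a cell of size $s$ is *shared* if it is adjacent to a second pivot that rang at most $\Lambda/s$ after the cell's own pivot. The *weight* of a cell counts $1/2$ for each shared point and 1 for each other point.

Sort the cells by increasing weight. *Release* the longest prefix of total weight at most $5L^{15}z$, and *keep* the other pivots. Store the points missed by the kept pivots; there are at most $10L^{15}z$. Try every way of adding stored points to the kept pivots to obtain at most $\kappa$ centers, and propose the best. □

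We begin the analysis by identifying the right stage. Let $\alpha=L^{-5}$ and $\beta=L^{-6}$. At stage $j$, write $D=D_j$ and take all neighborhoods in $V_j$. A point is *profitable* if it has at least $2D$ outlier neighbors, or if it is a high inlier with at least $D/2$ outlier neighbors. The stage is *critical* if at least $\beta D$ points are profitable or at least $\alpha D$ outliers have degree at least $0.99D$. Let $j^*$ be the first critical stage, or $J$ if there is none.

**Lemma 3.4.** *Statements (a) and (b) hold w.h.p. at all stages. Statement (c) holds with probability $1-O(1/L)$.*

*(a) Low points have degree at most $D$, and every point has at most $D/L^2$ high neighbors.*

*(b) Every clique has at most $D$ points, so $|V_j|\le kD+z$.*

*(c) No outlier is committed in reaching stage $j^*$. At that stage, at most $2\alpha D$ outliers are high, and at most $2\beta D$ points have more than $3D$ outlier neighbors.*

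*Proof.* By Chernoff bounds, a point of degree at least $D_j$ in $V_{j-1}$ is declared high, and one of degree below $0.999D_j$ is not. With Lemma 2.1, this gives (a). A clique either contains a low point or consists of high points, so (b) follows.

If stage $j-1$ is not critical, fewer than $\alpha D_{j-1}$ outliers are declared high for stage $j$. One of them rings with probability $O(\alpha L^3)$, and there are $O(L)$ stages. The two counts in (c) hold because stage $j^*-1$ is not critical; they are trivial if $j^*=0$. □

A few exceptional points could cause large jumps in $X$ or $Y$, so we delay them in the analysis. Given an instance and $D\ge L^7$, call a set $F$ *admissible* if:

- $|F|\le2D/L^2$, and $F$ contains at most $2\beta D$ inliers;
- every outlier outside $F$ has degree at most $4D$; and
- every inlier outside $F$ has at most $4D$ outlier neighbors.

Let $\tau=cL/D$, and condition on no clock of $F$ ringing before time $\tau$. This event has probability at least $1/2$. Under it, the points of $F$ are *frozen* until time $\tau$ and then ring normally. The next two lemmas concern this conditioned process.

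From now on, $X$ and $Y$ omit points captured while frozen. They still have a common compensator $A$, and the inlier cells leave out at most $z-X+Y+2\beta D$ points.

By Lemma 2.1, all live degrees at time $\tau$ are at most $2D$ w.h.p. Then every pivot captures at most $4D$ outliers, and every outlier cell has at most $4D$ points. If the degree bound fails, we stop all counters at time $\tau$, which changes expectations negligibly. Thus Lemma 2.2 applies to $X$ and $Y$ with $\Delta=4D$.

**Lemma 3.5.** *The probability that $X+Y\ge DL^4$ and Algorithm 3.3 finds no solution is $O(L^{-10})$.*

*Proof.* We establish three properties of the process, and then exhibit a solution among those the search tries.

Fix a power of two $\ell\le32D$. Call a live, unfrozen outlier *light* if it has at most $\ell$ live neighbors. A theft by a light pivot is *rich* if the stolen point had at least $100\ell$ light neighbors just before it, and *poor* otherwise.

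*(i) W.h.p., each clique suffers $O(\ell L)$ poor thefts.*

Let $A_K$ be the time integral of the number of live, unfrozen points of a clique $K$. A ring at any of them removes $K$, so $A_K=O(L)$ w.h.p. The poor thefts from $K$ have compensator at most $100\ell A_K$ and jumps at most $\ell$. Apply Lemma 2.2.

*(ii) W.h.p., at most $Y/2+O(DL)$ rich thefts take unshared points.*

At a rich theft, let the stolen point *watch* $99\ell$ of its light neighbors that survive the theft. The watch succeeds when one of them becomes a pivot. It fails if, before that, fewer than $50\ell$ of them remain live. W.h.p. no watch lasts longer than $\Lambda/\ell$, so a success makes the stolen point shared. An outlier is watched by at most $\ell$ points, since all of them were its live neighbors when it first became light.

Let $W$ be the total duration of all watches. Successes have compensator at least $50\ell W$ and jumps at most $\ell$. Lemma 2.2 with $\delta=1/2$ therefore gives $Y\ge25\ell W-O(\ell L)$.

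Captures of watched points, counted once per watch, have compensator at most $99\ell^2W$ and jumps at most $4D\ell$. Each failure requires $49\ell$ of these captures. So there are at most $4\ell W+O(DL)\le Y/2+O(DL)$ failures.

Next, call a shared point in an inlier cell *exposed* if it is adjacent to no second inlier pivot.

*(iii) With probability $1-O(L^{-10})$, there are $O(L^{13}(X+D))$ exposed points.*

At most $X+|F|$ exposed points are outliers. Consider a live inlier $v$ with $d$ live outlier neighbors, and a power of two $s$. Let $S$ be the set of live, unfrozen inlier neighbors of $v$ with live degree in $(s/2,s]$, and let $m=|S|$. The points of $S$ capture $v$ at rate $m$.

After such a capture, $v$ can become exposed only if one of the $d$ outliers rings within time $2\Lambda/s$. This has probability at most $2\Lambda d/s$, which is $O(\Lambda d/m)$ if $m\le4s$.

If $m>4s$, at least $3m/4$ points of $S$ survive the capture. Let $\sigma$ be the further time until one of them becomes a pivot or fewer than $m/2$ remain live. Then $\mathbf E\sigma\le2/m$, so one of the $d$ outliers rings by then with probability at most $2d/m$. The points of $S$ are captured at total rate at most $ms$, so the expected number captured by then is at most $2s$. Hence $\sigma$ ends without a new pivot in $S$ with probability at most $8s/m$. The probability of exposure is thus at most
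$$\frac{2d}{m}+\frac{8s}{m}\cdot\frac{2\Lambda d}{s}=O(\Lambda d/m).$$

Now sum over $s$ and $v$. Inliers that end up exposed are captured at an expected rate of $O(L^2)$ times the number of live inlier–outlier edges. The edges with no frozen end have time integral $A$. The others have expected integral at most $2|F|$, because a frozen point is captured at the rate of its live, unfrozen neighbors, and $|F|\tau\le1$.

So for $a\ge D$, the expected number of exposed inliers captured up to the time $X$ first reaches $a$ is $O(L^2a)$. By Markov's inequality, this number is at most $L^{13}a$ for all $O(L)$ values $a=D,2D,4D,\dots$, except with probability $O(L^{-10})$. Taking the least such $a$ above $X$ proves (iii).

*Constructing a solution.* Assume (i) and (ii) for all $\ell$, assume (iii), and let $X+Y\ge DL^4$. Lemma 2.2 with $\delta=L^{-3/2}$ gives, w.h.p.,
$$|X-Y|=O(Y/L^{3/2}),\qquad Y\ge DL^4/3. \tag{1}$$
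Since $X\le z$, the outlier cells contain at most $4z$ points in total.

Let $h$ be the number of kept outlier pivots. If $h=0$, we get a solution by adding a stored point from each clique that has one. Otherwise, let $\lambda$ be the least weight of a kept cell. Then $1\le\lambda\le4D$ and $h\lambda\le4z$. Take the power of two $\ell\in[4\lambda,8\lambda)$.

Call a clique *late* if it has no pivot by time $\Lambda/\ell\ge2\tau$. By Lemma 2.1, live degrees at that time are at most $\ell/32<\lambda/4$ w.h.p. So the cell of a late clique, if it has one, has fewer than $\lambda/4$ points and is released.

Fix a family $\Pi_0$ of $h$ late cliques, or of all late cliques if there are fewer. The *pool* consists of the released inlier pivots outside these cliques. Released cells have weight at most $\lambda$, so the pool has at least
$$(5L^{15}z-\lambda-4z)/\lambda-h\ \ge\ L^{15}h$$
members.

Form $\Pi\subseteq\Pi_0$ by including each clique independently with probability $1/4$. Start with all inlier pivots and the $h$ kept outlier pivots. Drop the pivots of the cliques in $\Pi$, and drop $h-|\Pi|$ uniformly random members of the pool. For every clique outside $\Pi$ that never had a pivot, add one of its stored points if it has any. This gives at most $\kappa$ centers, in a combination that the search tries. Each clique is completely covered with probability at least $3/4$.

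Given that one pool member is dropped, any other inlier pivot is dropped with probability at most $1/2$. So the expected number of points missed in that member's cell is at most its weight plus its number of exposed points. By (iii), the expected number missed in all inlier cells is at most
$$\lambda\,\mathbf E(h-|\Pi|)+\tfrac{\lambda}{4}\,\mathbf E|\Pi|+O(Y/L^2)=\lambda h-\tfrac3{16}\lambda|\Pi_0|+O(Y/L^2).$$

We charge $\lambda h$ to the kept outlier cells. If such a cell has more than $\ell$ points, then $\lambda$ is at most a quarter of its size. Otherwise we use that $\lambda$ is at most its weight. Thus each outlier in these cells is charged at most 1. Each inlier is charged at most $1/2$, except that an unshared inlier in a cell of size at most $\ell$ is charged at most 1. Let $Y'$ count the thefts of this last kind.

In released outlier cells, each inlier is missed with probability at most $1/4$. All outlier cells together hold at most $z-X$ outliers. The expected number of missed points is therefore at most
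$$z+(Y-X)+2\beta D+O(Y/L^2)-\Big[\tfrac12(Y-Y')+\tfrac3{16}\lambda|\Pi_0|\Big]. \tag{2}$$

Let $Y''$ count the poor thefts among the $Y'$. They come from late cliques, since otherwise the stolen point would be shared with its own clique's pivot. Also $Y''\le\ell h$. With (i), this gives $Y''=O(\lambda L|\Pi_0|)$. By (ii), $(Y-Y')+Y''\ge Y/3$. So the bracket in (2) is $\Omega(Y/L)$, and by (1) the whole expression is less than $z$. Some outcome of our random choices is therefore a solution. □

A *bonus* is a random variable $G\in[0,D]$ such that the $\kappa$ largest cells always leave out at most $z-X+Y+2\beta D-G$ points.

**Lemma 3.6.** *Suppose there is a bonus of mean $g=\Omega(\alpha D)$.*

*(a) The largest cells give a solution with probability $\Omega(L^{-6}\min(1,\sqrt{D/z}))$.*

*(b) The largest cells or Algorithm 3.3 give a solution with probability $\Omega(L^{-9})$.*

*Proof.* Since $g/2\ge2\beta D$, the largest cells succeed whenever $X-Y+G\ge g/2$. A variable of mean $g$ that is always $O(n)$, and w.h.p. at most $U$, reaches $g/2$ with probability $\Omega(g/U)$.

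For (a), let $\delta=\min(1,\sqrt{D/z})$. As $X\le z$, Lemma 2.2 gives $A=O(z+DL)$, and then $X-Y+G=O(DL/\delta)$ w.h.p. Use this bound as $U$.

For (b), stop $X$ and $Y$ when their sum first reaches $DL^4$. The stopped difference plus $G$ has mean $g$ and is w.h.p. at most $2DL^4$. So it reaches $g/2$ with probability $\Omega(L^{-9})$. In that event, the largest cells succeed if the counters were never stopped, and Lemma 3.5 applies if they were. □

**Theorem 3.7.** *Algorithm 3.1 accepts a solution with probability at least $1/2$ if it uses Algorithm 3.3 and $R=L^{16}$, or if it omits Algorithm 3.3 and $R=L^{16}\lceil\sqrt{z/D_{\min}}\rceil$.*

*Proof.* Assume the conclusions of Lemma 3.4 and consider stage $j^*$. If $j^*=J$, step 3 succeeds w.h.p. If $\kappa=0$, only outliers remain. So assume that the stage is critical and $\kappa\ge1$.

Let $F_0$ consist of the outliers of degree above $3D$ and the inliers with more than $3D$ outlier neighbors. It is admissible and has at most $4\alpha D$ points. Call an outlier *attached* if it is not profitable and has at least $D/10$ low inlier neighbors. Note that all profitable points are high. We examine one trial in four cases.

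*Case 1: at least $\beta D$ points are profitable.* Fix a set $P$ of $\lceil\beta D\rceil$ of them, and any clique $K$. For $v\in P$, consider the event that step 2(b) samples $v$ but no other high point that lies in $P\cup K$, is an outlier, or is adjacent to $v$. This excludes at most $D/2$ points, so it has probability at least $1/(2D)$. These events are disjoint, so one occurs with probability at least $\beta/2$. Then $v$ is committed, and all other committed points are inliers.

If $v$ is an inlier, an instance with at most $z-D/2$ outliers remains, and what is left of $F_0$ is admissible.

If $v$ is an outlier, it deletes at least $2D$ outliers, and no point of $K$ is committed. Relabel the at most $D$ remaining points of $K$ as outliers, so that $v$ takes the center meant for $K$. An instance with at most $z-D$ outliers remains. What is left of $F_0$ and of the high points of $K$ is admissible.

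Either way, the constant $D/2$ is a bonus.

*Case 2: at least $\alpha D/4$ outliers are attached.* Add $\lceil\alpha D/4\rceil$ of them to $F_0$. Let $G$ count those captured by inlier pivots while frozen. They are not counted in $X$, so $G$ is a bonus.

For such an outlier $o$, fix a set $S$ of $\lceil D/10\rceil$ low inlier neighbors, and let $t=1/(10D)$. Suppose that exactly one $u\in S$ rings by time $t$, and that no other neighbor of $u$ and no outlier neighbor of $o$ does. Then an inlier pivot captures $o$ by time $t$. This event has probability at least $|S|(1-e^{-t})e^{-4Dt}=\Omega(1)$, so $\mathbf EG=\Omega(\alpha D)$.

*Case 3: neither case above holds, and some clique $K$ has at most $0.9D$ points.* Use $F=F_0$. Since the stage is critical, there is a set $P$ of $\lceil\alpha D/2\rceil$ outliers of degree at least $0.99D$ that are neither profitable nor attached. Their degrees are below $3D$, so they are not frozen.

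Let $t=1/(1000D)$. For $o\in P$, fix $\lceil0.98D\rceil$ low neighbors, and consider the event that by time $t$:

- $o$ rings;
- no other point of $P\cup K$, and no other neighbor of $o$, rings; and
- at most $0.02D$ of the fixed points have a ringing neighbor other than $o$.

The last two conditions are independent of the first. They fail with probability at most $0.005$ and $0.05$, by a union bound and Markov's inequality respectively. The events for different $o$ are disjoint, so one occurs with probability $\Omega(\alpha)$. Then $o$ has a cell of at least $0.96D$ points, and $K$ has no pivot yet.

From then on, adjacent live, unfrozen points capture each other at equal rates. So the expected number of unfrozen points captured by a pivot in $K$ is at most $|K|$. Including frozen points, the cell of $K$ (empty if there is none) has expected size at most $0.91D$. With probability at least $0.03$ it has at most $0.94D$ points, and exchanging it for the cell of $o$ gains $0.02D$. This gives a bonus of mean $\Omega(\alpha D)$.

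*Case 4: none of the above.* Now all $\kappa$ cliques have more than $0.9D$ points, and we show that Algorithm 3.2 succeeds. With probability at least $1/2$, its second sample contains a low point of every clique and no attached outlier.

A low inlier has at most $0.1D$ neighbors outside its clique, and a sampled low outlier has at most $0.11D$ inlier neighbors. So a sampled low inlier has more than $0.9D$ common neighbors with each point of its own clique, and at most $0.21D$ with any other sampled low point. Hence $C$ contains exactly one point of each clique, and every inlier is close to its own clique's center.

An inlier that is also close to another center $u$ has at least $0.84D-0.11D=0.73D$ neighbors outside its clique. It is therefore high, and it is profitable if $u$ is an outlier. It follows that every inlier cell has at least $0.89D$ points and survives step 3. It also follows that the inlier cells leave out at most $z+\beta D$ points.

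If they leave out more than $z$, then more than $\kappa$ centers remain and some point is close to two of them. Step 4 then raises the total of the $\kappa$ largest cells. The gain is at least $0.79D-0.32D$ if either merged cell was among them, and at least $1.26D-D$ otherwise. Both exceed $\beta D$.

By Lemma 3.6, in every case a trial succeeds with probability $\Omega(L^{-15})$ with the search, and $\Omega(L^{-12}\min(1,\sqrt{D_{\min}/z}))$ without it. So one of the $R$ trials succeeds with probability $1-o(1)$. □

## 4 Clustering in Few Passes

**Theorem 4.1.** *Let $p\ge1$ be an integer. For any metric space and any stream order, a randomized algorithm making $O(p)$ passes finds, w.h.p., at most $k$ input points such that all but at most $z$ points are within $(2+\epsilon)r^*$ of them. It can use either*

*(a) $\tilde O(\epsilon^{-1}(k+z)\mu^{1/p})$ memory and $2^{\tilde O(z)}$ times polynomial time, or*

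*(b) $\tilde O(\epsilon^{-1}(k+z)\mu^{1/3+1/p})$ memory and polynomial time.*

*Proof.* *Guessing the radius.* The first pass counts the input and, as in [5], runs the Doubling Algorithm [7] with $k+z$ weighted centers. That algorithm uses $O(k+z)$ memory and certifies a radius at most 8 times the optimal $(k+z)$-center radius, hence at most $8r^*$. The weighted centers have a clustering with $z$ outliers of radius at most $9r^*$. Apply the offline 4-approximation [8,13] to them and add the two radii. This gives a solution of radius $\rho\in[r^*,44r^*]$, and we are done if $\rho=0$.

Otherwise we try in parallel the $O(\epsilon^{-1})$ guesses $\rho(1+\epsilon/2)^{-i}$ down to $\rho/44$, with $O(L)$ independent copies of each. One guess lies in $[r^*,(1+\epsilon/2)r^*]$. We abandon any copy that exceeds the memory bound proved below, and return the accepted candidate with the smallest guess. The bounds on missed points do not depend on the assumption $r\ge r^*$, so w.h.p. every accepted candidate is valid. It remains to implement one copy with $r\ge r^*$.

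*Shrinking the input.* In the second pass, commit each arriving point with probability $1/(10z)$, unless it is already covered. With probability at least $9/10$, no outlier is committed. W.h.p. each clique has $O(zL)$ points left. They and the remaining outliers form $V_0$, so $|V_0|=O(kzL)$.

*Step 1.* Set $D_{\min}=\max(L^7,z/\mu)$ for (a), and $D_{\min}=\max(L^7,z/\mu^{2/3})$ for (b). Let $B=\mu^{1/p}$. For $1\le i\le p$, sampling a set of $\tilde O(kz/B^{i-1}+z)$ points at rate $\tilde O(B^i/z)$ yields $\tilde O(kB+z)$ points w.h.p., because $B^i\le z$.

The $i$th of the next $p$ passes draws, from the current set, the samples and clocks for all remaining stages with $D_j\ge z/B^i$. Those stages are then carried out in memory. By Lemma 3.4(b), the new current set is small enough for the next pass, unless stage $J$ has been reached. The stored centers and samples tell us whether any later point lies in $V_j$ and whether it is high.

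*Pivot runs.* For each run, the $i$th of $p$ passes collects the live points whose clocks ring by time $B^i/z$. Exponential clocks are memoryless, so nothing need be remembered about the other points. By Lemma 2.1, $O(kzL/B^i+z)$ points remain live afterwards, and the same sampling bound applies to the next pass.

One more pass stores the remaining $\tilde O(k+z)$ points and completes the run. A point belongs to the cell of its earliest adjacent pivot, so another pass computes all sizes and weights. A last pass stores the points for Algorithm 3.3.

*Total cost.* By Lemma 3.4(b), the samples for step 2(b) and Algorithm 3.2 have $\tilde O(k+z)$ points. They and the associated counts take $O(1)$ passes. All trials at all stages run in parallel, and $V_J$ has $O(kD_{\min}+z)$ points. The memory is thus $\tilde O(R(kB+z)+kD_{\min})$. Theorem 3.7 allows $R=\tilde O(1)$ for (a) and $R=\tilde O(\mu^{1/3})$ for (b), which gives the stated bounds. □

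With $p=\lceil\log_2 2\mu\rceil$, part (a) uses $\tilde O(\epsilon^{-1}(k+z))$ memory. For fixed $\epsilon$, this is optimal up to logarithmic factors among algorithms with polylogarithmically many passes. The output alone can require $k$ points. For the term $z$, take the uniform metric and let two players hold sets of total size $z+2$. Add $k-1$ further points, each repeated $z+1$ times. The optimal radius is zero exactly when the sets intersect, and any approximate solution must then name a common element. Deciding whether such sets intersect requires $\Omega(z)$ bits of randomized communication [14].

### 4.1 One Pass in Random Order

Apart from the search, our algorithm needs only samples at increasing rates, one round of counting, and the set $V_J$. A randomly ordered stream supplies all of these in one pass.

**Theorem 4.2.** *Suppose the points arrive in uniformly random order, and we are given $n$ and numbers $\rho>0$ and $P\ge2$ with $\rho\le r^*\le P\rho$. Then the guarantee of Theorem 4.1 can be achieved in one pass and polynomial time, using $\tilde O(\epsilon^{-1}(k+z)\sqrt\mu\,\log P)$ memory. The probability is over the order and the algorithm's choices.*

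*Proof.* We handle $O(\epsilon^{-1}\log P)$ guesses as before. Run Algorithm 3.1 on the whole input, without the search, with $D_{\min}=\max(L^7,z/\sqrt\mu)$. Represent each sample as the set of points whose clocks, in a separate family, ring by the appropriate time. Samples and streamed runs then use $Q=\tilde O(\mu^{1/4})$ families of clocks in all.

Generate in increasing order the order statistics of $n$ exponential variables of rate $Q$, and use them as arrival times. When a point arrives, let its clock ring in one uniformly chosen family. Its other clocks ring after further independent exponential delays of rate 1. Because the order is random, all clocks are independent with the correct distribution. By time $t$, we have seen every point that has a clock at most $t$.

We carry out stage $j$ and start its trials at time $t_j=2cL^3/D_j$, when all its samples are complete. We retain an arrived point as long as it lies in the current set $V_j$. That set is determined by time $t_j$, and each of its unseen points arrives by $t_{j+1}$ with probability at most $Qt_{j+1}$. By Lemma 3.4(b), $\tilde O(kQ)$ inliers are retained per stage w.h.p. So we hold $\tilde O(kQ+z)$ points up to time $t_J$. After that we retain all of $V_J$.

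Each trial starts from the retained points and then follows the stream. Algorithm 3.2 only counts points and remembers one that is close to two centers. A pivot run counts captured points and holds the live points that have arrived. Each new arrival of a live inlier is a ring for this run with probability $1/Q$, and a ring removes its clique. So the run holds only $O(QL)$ further points per clique w.h.p.

The total memory is $\tilde O(Q(kQ+z)+kD_{\min})=\tilde O((k+z)\sqrt\mu)$. Correctness follows from Theorem 3.7. □

## 5 Conclusions

With logarithmically many passes, factor $2+\epsilon$ and exact bounds on centers and outliers require only nearly linear memory. We have made no attempt to reduce the logarithmic factors, which are large.

Three questions remain. Can the search in Algorithm 3.3 be replaced by a polynomial-time procedure? That would remove the factor $\mu^{1/3}$ from Theorem 4.1(b). Does a fixed number of passes suffice for $\tilde O(k+z)$ memory at this approximation factor? And does a single pass suffice for that memory bound when the order is random?

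## References

1. Ahn, K.J., Cormode, G., Guha, S., McGregor, A., Wirth, A.: Correlation clustering in data streams. In: Proc. of ICML (2015). arXiv:1812.02023
2. Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: ranking and clustering. Journal of the ACM 55(5) (2008)
3. Assadi, S., Wang, C.: Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. In: Proc. of ITCS (2022). arXiv:2109.14528
4. de Berg, M., Biabani, L., Monemizadeh, M.: k-Center clustering with outliers in the MPC and streaming model. arXiv:2302.12811 (2023)
5. Ceccarello, M., Pietracaprina, A., Pucci, G.: Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. PVLDB 12(7) (2019)
6. Chakrabarty, D., Goyal, P., Krishnaswamy, R.: The non-uniform k-center problem. In: Proc. of ICALP (2016)
7. Charikar, M., Chekuri, C., Feder, T., Motwani, R.: Incremental clustering and dynamic information retrieval. In: Proc. of STOC, pp. 626–635 (1997)
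8. Charikar, M., Khuller, S., Mount, D., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proc. of SODA, pp. 642–651 (2001)
9. Charikar, M., O'Callaghan, L., Panigrahy, R.: Better streaming algorithms for clustering problems. In: Proc. of STOC, pp. 30–39 (2003)
10. Ding, H., Yu, H., Wang, Z.: Greedy strategy works for k-center clustering with outliers and coreset construction. In: Proc. of ESA (2019). arXiv:1901.08219
11. Harris, D.G., Pensyl, T., Srinivasan, A., Trinh, K.: A lottery model for center-type problems with outliers. arXiv:1710.00287 (2017)
12. Kale, S.: Small space stream summary for matroid center. arXiv:1810.06267 (2018)
13. McCutchen, R.M., Khuller, S.: Streaming algorithms for k-center clustering with outliers and with anonymity. In: Proc. of APPROX, pp. 165–178 (2008)
14. Razborov, A.A.: On the distributional complexity of disjointness. Theoretical Computer Science 106, 385–390 (1992)
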